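\documentclass[onecolumn]{autart}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}

\begin{document}
\begin{frontmatter}
\runtitle{Exact minimax estimator for measurable DAEs}
\title{Exact minimax state estimation for linear differential-algebraic equations with measurable coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
This paper solves the minimax state estimation problem for continuous-time linear differential-algebraic equations (DAEs) whose coefficients, the leading ones included, are arbitrary measurable rectangular matrices. No smoothness, boundedness, constant rank or index condition is imposed. The optimal estimator is a bank of integrators, started and discarded on a countable schedule which does not depend on the data. The number running at one time never exceeds the dimension of the differentiated variable. The estimator is also the unique solution, in a natural class, of the Kalman--Bucy equation for an ordinary system extracted from the DAE. Its error is given by the greatest solution of the corresponding Riccati equation. An example with smooth coefficients shows that no linear filter of finite order with integrable coefficients can do the same. As a by-product we obtain the Riccati equation of the Kalman--Bucy filter with arbitrarily degenerate observation noise.
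\end{abstract}
\end{frontmatter}

\section{Introduction}
DAEs describe constrained mechanical systems, circuits, and systems driven by completely unknown inputs. In set-membership state estimation one is given a measured output and a bound on the energy of the disturbances. One asks for the set of states compatible with both, and for a centre of this set which can be updated recursively. For linear ODEs the set is an ellipsoid whose centre obeys the Kalman--Bucy equation~\cite{BR}. For discrete-time DAEs, Zhuk~\cite{Z1} gave an answer with no assumption on the matrices. The set is an ellipsoidal cylinder, bounded in the directions of a \emph{minimax observable subspace}, and it is propagated by a recursion with pseudoinverses. We look for an equally unconditional answer in continuous time, for the model
\begin{align}
&G(t)\dot z=C(t)x+B(t)f,\qquad z=F(t)x,\qquad G_0z(0)=B_0f_0,\label{eq:state}\\
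&y=H(t)x+g.\label{eq:mes}
\end{align}

Exact continuous-time estimators are known for constant coefficients~\cite{PZ,ZP}, and under the assumption that a descriptor Riccati equation is solvable~\cite{Z2}. For constant leading matrices and continuous $C,H$, the papers~\cite{Z3,Z4} establish a duality principle and construct sub-optimal filters by Tikhonov regularization. It is also shown in~\cite{Z3} that the Euler--Lagrange system may be unsolvable when the minimax error is finite. Linear-quadratic theory for time-varying DAEs rests on constant rank or index conditions~\cite{KM,KuM}. The ranks of continuous matrices are, however, locally constant only on an open dense set (see~\cite{ELM}), whose complement may have positive measure. The ranks of measurable matrices need not be constant on any interval.

The same difficulty is familiar for ODEs with singular weights. Filtering with degenerate noise is solved under smoothness and rank conditions~\cite{BJ} and in the stationary case~\cite{Sch}; near-optimal filters are given in~\cite{Lip}. In singular control the optimal cost is the maximal solution of a matrix \emph{inequality}~\cite{CAM}. The recent paper~\cite{ZYM}, which allows random coefficients and indefinite weights, writes the defect as a compensating measure in the Riccati equation. That measure is identified through dynamic programming or regularization.

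The main contribution of this paper is an exact recursive estimator for \eqref{eq:state}--\eqref{eq:mes} with \emph{arbitrary measurable} $G,F,C,B,H$ (Theorem~\ref{t:main}). Let $z\in\mathbb R^m$. We show that the model determines a countable family of time intervals, at most $m$ of which contain any given instant. One scalar integrator of $y$ is attached to each interval. At every instant the minimax estimation is a linear function of the integrators then running.

This structure leads to differential equations for the estimator. The projector onto the consistent states and the projector onto their observable part turn out to be differentiable almost everywhere in a generalized sense, however rough the coefficients are. One differentiation of each reduces the DAE to an ordinary system. The Kalman--Bucy and Riccati equations of that system hold almost everywhere with no defect, and we prove that they characterize the estimation and its error. For the model of~\cite{Z3,Z4} the estimator is a linear ODE with countably many explicit resets (Corollary~\ref{c:const}). The resets cannot be avoided (Section 3.2).

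Several tools are borrowed. The splitting \eqref{eq:split} is modelled on stochastic realization theory~\cite{LP}. The intervals come from Crawley-Boevey's decomposition of persistence modules~\cite{CB}; a discrete-time relative is the construction of encoders from shortest generators~\cite{FT}. Selection of the greatest solution follows~\cite{CAM}. Lemma~1 adapts the classical theory of generalized absolute continuity~\cite{Saks}.

The paper has two parts. Section 2 treats estimation for an abstract family of trajectories and constructs the integrators (Proposition~\ref{p:abs}). Section 3 derives the equations for DAEs, gives an example, and discusses the Kalman--Bucy filter.

{\bf Notation}. \emph{Linear mappings:} $E$ is an identity matrix or operator; $M'$, $M^*$ and $M^+$ are the transpose, adjoint and pseudoinverse; $R(M)$ and $N(M)$ are the range and null-space; all projectors are orthogonal.
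\emph{Norms:} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is a Hilbert space or operator norm, and $\langle\cdot,\cdot\rangle$ is the inner product.
\emph{Functions:} $H^1$ consists of the absolutely continuous functions with derivative in $L_2$. A function $\varphi$ on a compact interval is SBV if $|\varphi(t)-\varphi(\tau)|\le\mu([\tau,t])$ for $\tau<t$, where $\mu$ is a finite measure with no singular continuous part. Equivalently, $\varphi$ is an absolutely continuous function plus an absolutely convergent series of jumps. On $[0,\infty)$ this is understood locally.

\section{Recursive minimax estimation in a Hilbert space}
Let $\mathcal H=\mathbb R^{d_0}\times L_2(0,\infty;\mathbb R^d)$. For $w\in\mathcal H$ we write $w(t)$ for the value of the second component. Let $\mathcal H_t$ consist of those $w$ whose second component vanishes after $t$, and let $\mathsf T_t$ be the projector onto $\mathcal H_t$.

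For each $t\ge0$ let $\mathscr B_t$ be a linear space of pairs $(z,w)$ with $z:[0,t]\to\mathbb R^m$ and $w\in\mathcal H_t$. We call them \emph{trajectories} on $[0,t]$. We do not assume that $\mathscr B_t$ is closed. We only assume, for $\tau\le t$:
\begin{itemize}
\item[(B1)] if $(z,w)\in\mathscr B_t$, then $(z|_{[0,\tau]},\mathsf T_\tau w)\in\mathscr B_\tau$;
\item[(B2)] if $(z,w)\in\mathscr B_\tau$ and $z(\tau)=0$, then its extension by zero belongs to $\mathscr B_t$.
\end{itemize}
The data are represented by $h\in\mathcal H$. Only $\mathsf T_th$ is used at the instant $t$, so locally square-integrable data are covered too. The following notions are those of~\cite{Z1}.

\begin{defn}\label{d:1}
The a posteriori set is $X(t):=\{z(t):(z,w)\in\mathscr B_t,\ \|w-\mathsf T_th\|\le1\}$. The $\ell$-error, for $\ell\in\mathbb R^m$, is
$$\hat\rho(\ell,t):=\inf_{\zeta\in X(t)}\ \sup_{\chi\in X(t)}|\langle\ell,\zeta-\chi\rangle|,$$
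and a minimizing $\zeta$ is an $\ell$-estimation. The minimax observable subspace is $\mathcal L(t):=\{\ell:\hat\rho(\ell,t)<\infty\}$. Its codimension is the index of non-causality.
\end{defn}

\emph{Our goal} is to find $X(t)$ for all $t$ while storing at most $m$ linear functionals of the past data and one scalar residual. Put
$$\mathcal M_t:=\overline{\{w:(z,w)\in\mathscr B_t\}},\qquad
\mathcal N_t:=\overline{\{w:(z,w)\in\mathscr B_t,\ z(t)=0\}},$$
and $\mathcal S_t:=\mathcal M_t\ominus\mathcal N_t$, $\mathcal Y_t:=\mathcal H_t\ominus\mathcal M_t$. Then
\begin{equation}\label{eq:split}
\mathcal H_t=\mathcal N_t\oplus\mathcal S_t\oplus\mathcal Y_t .
\end{equation}
We denote the three projectors by $\mathsf N_t,\mathsf S_t,\mathsf Y_t$.

Let $D(t):=\{z(t):(z,w)\in\mathscr B_t\}$ be the subspace of \emph{consistent states}. Define $J_t:\mathbb R^m\to\mathcal H$ by $J_tz(t):=\mathsf S_tw$ on $D(t)$, and $J_t:=0$ on $D(t)^\perp$. This is unambiguous because $z(t)=0$ implies $w\in\mathcal N_t$. The range of $J_t$ is finite-dimensional and dense in $\mathcal S_t$. Hence $R(J_t)=\mathcal S_t$ and $\dim\mathcal S_t\le m$. Set
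\begin{equation}\label{eq:defs}
P(t):=J_t^*J_t,\quad \Sigma(t):=P(t)^+,\quad \hat z(t):=J_t^+h=\Sigma(t)J_t^*h,\quad \hat\beta(t):=1-\|\mathsf Y_th\|^2,
\end{equation}
and $U(t):=D(t)\cap N(P(t))$. Note that $D=R(P)\oplus U$ and $J_t\hat z(t)=\mathsf S_th$.

\begin{prop}\label{p:abs}
{\rm(a)} For every $t\ge0$,
\begin{equation}\label{eq:X}
X(t)\subset\hat z(t)+\{\zeta\in D(t):\langle P(t)\zeta,\zeta\rangle\le\hat\beta(t)\}.
\end{equation}
If $\hat\beta(t)>0$, the right-hand side is $\overline{X(t)}$, the vector $\hat z(t)$ is an $\ell$-estimation for every $\ell$, and
$$\mathcal L(t)=U(t)^\perp,\qquad \hat\rho(\ell,t)=\hat\beta(t)^{\frac12}\langle\Sigma(t)\ell,\ell\rangle^{\frac12}\quad(\ell\in\mathcal L(t)).$$

{\rm(b)} There are at most countably many intervals $I_j\subset[0,\infty)$ and vectors $s_j^t$, $t\in I_j$, all independent of $h$, with the following properties. The vectors $\{s_j^t:I_j\ni t\}$ form a basis of $\mathcal S_t$. For $\tau\le t$, the vector $\mathsf T_\tau s_j^t$ equals $s_j^\tau$ if $\tau\in I_j$, and $0$ otherwise. Each $I_j$ contains $0$ or is open on the left.

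For the indices with $I_j\ni t$, let $Q(t)$ have the columns $q_j(t):=J_t^*s_j^t$, let $\xi(t)$ have the entries $\xi_j(t):=\langle s_j^t,h\rangle$, and let $\Gamma(t)$ be the Gram matrix of the $s_j^t$. Then the $q_j(t)$ form a basis of $R(P(t))$, and
\begin{equation}\label{eq:bank}
\hat z=(Q')^+\xi,\qquad P=Q\Gamma^{-1}Q'.
\end{equation}

{\rm(c)} The projectors $\mathsf N_t,\mathsf Y_t$ increase with $t$. Let $\Delta$ be a right jump, $\mathsf N_{t+}-\mathsf N_t$ or $\mathsf Y_{t+}-\mathsf Y_t$, or, for $t>0$, a left jump, $\mathsf N_t-\mathsf N_{t-}$ or $\mathsf Y_t-\mathsf Y_{t-}$. Then $\operatorname{rank}\Delta\le m$, and $\Delta=0$ unless $t=\sup I_j$ for some $j$. Moreover, $\Delta h=\Delta J_t\hat z(t)$ for a right jump, and $\Delta h=\lim_{\tau\uparrow t}\Delta J_\tau\hat z(\tau)$ for a left jump.
\end{prop}

\begin{pf}
Let $\zeta\in D(t)$. The closure of $\{w:(z,w)\in\mathscr B_t,\ z(t)=\zeta\}$ is $J_t\zeta+\mathcal N_t$. By \eqref{eq:split}, its squared distance from $\mathsf T_th$ is
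$$\|J_t\zeta-\mathsf S_th\|^2+\|\mathsf Y_th\|^2=\langle P(\zeta-\hat z),\zeta-\hat z\rangle+1-\hat\beta .$$
This proves \eqref{eq:X} and shows that $X(t)$ contains all points at which the inequality is strict. If $\hat\beta>0$, these points include $\hat z$ and are dense in the right-hand side. That set is symmetric about $\hat z$. Its half-width in the direction $\ell$ is $\hat\beta^{1/2}\langle\Sigma\ell,\ell\rangle^{1/2}$ if $\ell\perp U$, and is infinite otherwise. This gives (a). Taking $h=0$ we also obtain
\begin{equation}\label{eq:value}
\langle P(t)\zeta,\zeta\rangle=\inf\{\|w\|^2:(z,w)\in\mathscr B_t,\ z(t)=\zeta\},\qquad\zeta\in D(t).
\end{equation}

Let us prove (b). Let $\tau\le t$. By (B2), $\mathcal N_\tau\subset\mathcal N_t$. By (B1), $\mathsf T_\tau\mathcal M_t\subset\mathcal M_\tau$, so $\mathcal Y_\tau\subset\mathcal Y_t$. An element of $\mathcal S_t$ is therefore orthogonal to $\mathcal N_\tau\oplus\mathcal Y_\tau$, whence $\mathsf T_\tau\mathcal S_t\subset\mathcal S_\tau$.

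We use the following theorem~\cite[Theorem 1.1]{CB}, with the order of the real line reversed. \emph{Let $V_t$, $t\ge0$, be finite-dimensional spaces. Let $\rho_{\tau t}:V_t\to V_\tau$, $\tau\le t$, be linear maps with $\rho_{tt}=E$ and $\rho_{\sigma\tau}\rho_{\tau t}=\rho_{\sigma t}$. Then there are intervals $I_j$ and vectors $s_j^t\in V_t$, $t\in I_j$, such that $\{s_j^t:I_j\ni t\}$ is a basis of $V_t$, and $\rho_{\tau t}s_j^t$ is $s_j^\tau$ for $\tau\in I_j$ and $0$ otherwise.} We apply it to $V_t=\mathcal S_t$ and $\rho_{\tau t}=\mathsf T_\tau$.

If $I_j$ had a least element $a>0$, then $s_j^a=\lim_{\tau\uparrow a}\mathsf T_\tau s_j^a=0$, which is impossible. So each $I_j$ contains $0$ or is open on the left, and in either case it contains a rational number. Since a point lies in at most $m$ intervals, the family is countable.

The map $J_t^*$ is a bijection of $\mathcal S_t$ onto $R(P)$, so the $q_j$ form a basis of $R(P)$. We have $\hat z\in R(P)$ and $\langle q_j,\hat z\rangle=\langle s_j^t,\mathsf S_th\rangle=\xi_j$. This is the first formula in \eqref{eq:bank}. The second is $P=J_t^*\mathsf S_tJ_t$ written in the basis $s_j^t$.

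Let us prove (c). By monotonicity every $\mathcal N_\sigma$ is orthogonal to every $\mathcal Y_\tau$. The range of a right jump lies in $\bigcap_{\tau>t}\mathcal H_\tau=\mathcal H_t$ and is orthogonal to $\mathcal N_t\oplus\mathcal Y_t$. Hence $\Delta=\Delta\mathsf S_t$. The range of a left jump is orthogonal to $\mathcal N_\tau\oplus\mathcal Y_\tau$ for $\tau<t$. Hence $\Delta$ is the strong limit of $\Delta\mathsf T_\tau=\Delta\mathsf S_\tau$. The rank bound and the formulae for $\Delta h$ follow.

Suppose now that $t$ is not the right end of any $I_j$, and let $b\in R(\Delta)$. For a right jump, each $I_j\ni t$ contains some $\tau>t$, and $\langle b,s_j^t\rangle=\langle b,s_j^\tau\rangle=0$. As $b\in\mathcal S_t$, we get $b=0$. For a left jump, expand $\mathsf T_\tau b=\sum_jc_j(\tau)s_j^\tau$ for $\tau<t$. Truncating at $\sigma<\tau$ with $\sigma\in I_j$, we see that $c_j(\sigma)=c_j(\tau)$ if $\tau\in I_j$, and $c_j(\sigma)=0$ otherwise. Thus each $c_j$ is constant. It is non-zero only if $I_j$ reaches up to $t$, and then $t\in I_j$. Letting $\tau\uparrow t$ gives $b\in\mathcal S_t$. But $b\perp\mathcal S_t$, so $b=0$.
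\end{pf}

For $\tau\le t$ in $I_j$ the value $s_j^t(\tau)$ does not depend on $t$, and we denote it by $s_j(\tau)$. Thus $\xi_j$ is the state of the integrator $\dot\xi_j=\langle s_j(t),h(t)\rangle$.

\section{$\ell$-estimation for DAEs with measurable coefficients}
Consider \eqref{eq:state}--\eqref{eq:mes} with $z(t)\in\mathbb R^m$. The matrices $G,F,C,B,H$ are measurable on $[0,\infty)$ and have any compatible sizes, and $G_0,B_0$ are constant. A solution on $[0,t]$ has $x,f\in L_2$ and $z\in H^1$, and satisfies the equations almost everywhere. As $x$ is defined only almost everywhere, the quantity to be estimated is $z(t)$. We assume that $y$ is locally square-integrable and that
\begin{equation}\label{eq:ell}
|f_0|^2+\int_0^t(|f|^2+|g|^2)\,d\tau\le1 .
\end{equation}
Measurable positive definite weights in \eqref{eq:ell} can be absorbed into $B_0,B,H$ and $y$.

Let $\mathscr B_t$ consist of the pairs $(z,w)$ with $w=(f_0,(f,Hx))$, taken over the solutions of \eqref{eq:state} on $[0,t]$ for which $Hx\in L_2$. Let $h=(0,(0,y))$. Then (B1) and (B2) hold, and \eqref{eq:ell} reads $\|w-\mathsf T_th\|\le1$. So $X(t)$ is the set of all $z(t)$ compatible with the measurements, and Proposition~\ref{p:abs} applies. It remains to express $P,\hat z,\hat\beta$ and $s_j$ through the coefficients.

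We write $\varphi\in\mathscr A$ if the interval on which $\varphi$ is defined is a countable union of Borel sets, on each of which $\varphi$ coincides with an SBV function. We let $\dot\varphi$ be the derivative of that SBV function. This defines $\dot\varphi$ almost everywhere, because two SBV functions have equal derivatives almost everywhere on the set where they agree. A real function has \emph{no upward jumps} if
$$\liminf_{\tau\uparrow t}\varphi(\tau)\ge\varphi(t)\ge\limsup_{\tau\downarrow t}\varphi(\tau)$$
at every $t$, with only one inequality required at an end point. The next two lemmas are proved after the theorem.

\textbf{Lemma 1.} \emph{{\rm(a)} The class $\mathscr A$ is closed under sums, products and pseudoinversion, and the product rule holds almost everywhere.
{\rm(b)} If $\varphi\in\mathscr A$ has no upward jumps and $\dot\varphi\le0$ almost everywhere, then $\varphi$ is non-increasing.
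{\rm(c)} A monotone function in $\mathscr A$ is SBV.}

\textbf{Lemma 2.} \emph{The projector $\Pi_D(t)$ onto $D(t)$ belongs to $\mathscr A$. Put
$$\mathcal E(t):=\bigl\{(Fx,\nu,(f,Hx)):\ G\nu=Cx+Bf,\ \ Fx\in D,\ \ (E-\Pi_D)\nu=\dot\Pi_DFx\bigr\},$$
where $x,\nu,f$ are vectors. Every trajectory satisfies $(z(t),\dot z(t),w(t))\in\mathcal E(t)$ almost everywhere. There is a countable set of trajectories such that, for almost all $t$, the triples $(z(t),\dot z(t),w(t))$ of those defined beyond $t$ span $\mathcal E(t)$, and their first components span $D(t)$.}

We now describe the reduced system. Let $P\in\mathscr A$ be, for the moment, any symmetric non-negative matrix function with $R(P)\subset D$. Put $\Sigma=P^+$, $\Pi=P\Sigma$ and
$$\mathcal E_P(t):=\{(\Pi\zeta,\ \dot\Pi\zeta+\Pi\nu,\ \omega):(\zeta,\nu,\omega)\in\mathcal E(t)\}.$$
Along each trajectory $(\Pi z,\frac d{dt}(\Pi z),w)\in\mathcal E_P$ almost everywhere. Suppose that
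\begin{equation}\label{eq:reg}
(0,\nu,0)\in\mathcal E_P(t)\ \Longrightarrow\ \nu=0 .
\end{equation}
The first components of $\mathcal E_P$ fill $R(P)$. Hence there are a unique projector $\Lambda$ and unique matrices $\bar A=\bar A\Pi$, $\bar B=\bar B(E-\Lambda)$, $\bar H=\Lambda\bar H\Pi$ such that
\begin{equation}\label{eq:core}
\mathcal E_P=\{(\zeta,\bar A\zeta+\bar B\omega,\omega):\ \zeta\in R(P),\ \Lambda\omega=\bar H\zeta\}.
\end{equation}
Explicitly, write $\mathcal E_P=\{(V_1a,V_2a,V_3a)\}$, with $a$ free, and put $V_0=E-V_1^+V_1$. Then
$$\Lambda=E-V_3V_0(V_3V_0)^+,\quad \bar B=V_2V_0(V_3V_0)^+,\quad \bar H=\Lambda V_3V_1^+,\quad \bar A=(V_2-\bar BV_3)V_1^+ .$$
These matrices are measurable. The identity $(E-\Pi)\dot\Pi=\dot\Pi\Pi$ gives the first two of the relations
\begin{equation}\label{eq:tan}
(E-\Pi)\bar A=\dot\Pi\Pi,\qquad(E-\Pi)\bar B=0,\qquad\bar B\bar H=0,
\end{equation}
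and the third follows from $\bar B\Lambda=0$.

\begin{defn}\label{d:2}
A function $P$ as above is an admissible solution of the Riccati equation if the following conditions hold. Almost everywhere, \eqref{eq:reg} is satisfied and
\begin{equation}\label{eq:ric}
\dot\Sigma=\bar A\Sigma+\Sigma\bar A'+\bar B\bar B'-\Sigma\bar H'\bar H\Sigma .
\end{equation}
The initial value is $P(0)=\Pi_D(0)G_0'(B_0B_0')^+G_0\Pi_D(0)$. Along every trajectory, $\langle Pz,z\rangle$ has no upward jumps.

A function $\zeta\in\mathscr A$ with $\zeta(t)\in R(P(t))$ is $P$-continuous if $\langle P\zeta,\zeta\rangle$ is locally bounded and, for every trajectory, $\langle Pz,\zeta\rangle$ is continuous at each point at which $\langle Pz,z\rangle$ is continuous.
\end{defn}

Given $D$, equation \eqref{eq:ric} is closed: its coefficients are obtained by linear algebra from those of the model and from $\Pi,\dot\Pi$. Its solution need not be unique, since $P$ may drop to zero and stay there.

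\begin{thm}\label{t:main}
Let $G,F,C,B,H$ be measurable, and let $P,\hat z,\hat\beta$ be the parameters \eqref{eq:defs} of the a posteriori set.
\begin{itemize}
\item[\rm(i)] $P$ is the greatest admissible solution of the Riccati equation.
\item[\rm(ii)] Put $K:=\bar B+\Sigma\bar H'$ and $h(t)=(0,y(t))$. Then $\hat z$ is the unique $P$-continuous function satisfying $\hat z(0)=0$ and, almost everywhere,
\begin{equation}\label{eq:filter}
\dot{\hat z}=\bar A\hat z+K(h-\bar H\hat z).
\end{equation}
\item[\rm(iii)] For every $t$ one has $\hat z(t)=(Q(t)')^+\xi(t)$, where $\xi(t)$ collects the $\operatorname{rank}P(t)\le m$ integrators
$$\xi_j(t)=\int_{\inf I_j}^t\langle K'q_j,h\rangle\,d\tau,\qquad I_j\ni t .$$
The function $K'q_j$ is square-integrable on $(\inf I_j,t)$, and $\Pi\dot q_j=-(\bar A-K\bar H)'q_j$ almost everywhere on $I_j$.
\item[\rm(iv)] $\hat\beta$ is SBV, $\hat\beta(0)=1$, and $\dot{\hat\beta}=-|\Lambda h-\bar H\hat z|^2$ almost everywhere. Its jumps occur only at right ends of the $I_j$. They equal $-\|\Delta h\|^2$, where $\Delta$ is the jump of $\mathsf Y_t$, and so are determined by $\hat z$ through Proposition~\ref{p:abs}{\rm(c)}.
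\end{itemize}
\end{thm}

\begin{pf}
In Steps 1--4 the element $h\in\mathcal H$ is arbitrary. By (B1), every $(z,w)\in\mathscr B_T$ satisfies
\begin{equation}\label{eq:Jz}
J_tz(t)=\mathsf S_tw=(\mathsf T_t-\mathsf N_t)w,\qquad
\langle Pz,z\rangle(t)=\|\mathsf T_tw\|^2-\|\mathsf N_tw\|^2\qquad(t\le T).
\end{equation}

\emph{Step 1: regularity.} For $b\in\mathcal H_T\ominus\mathcal N_T$ and $t\le T$ put $q_b(t):=J_t^*b\in R(P(t))$. Since $b\perp\mathcal N_t$, formula \eqref{eq:Jz} gives
\begin{equation}\label{eq:pair}
\langle q_b(t),z(t)\rangle=\langle b,\mathsf T_tw\rangle
\end{equation}
for every trajectory defined at $t$. The right-hand side is absolutely continuous in $t$.

The proof of Lemma 2 covers all but countably many instants by countably many Borel sets, on each of which a fixed tuple $Z=(z_1,\dots,z_k)$ of trajectories is a basis of $D(t)$. On such a set $q_b=(Z')^+(\langle b,\mathsf T_tw_i\rangle)_{i\le k}$. Hence $q_b\in\mathscr A$. Taking $b=s_j^T$, we see that $q_j\in\mathscr A$ on $I_j$.

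The set $\{j:I_j\ni t\}$ takes countably many values, each on a Borel set. The entries of $\Gamma$ and $\xi$ are locally absolutely continuous. So \eqref{eq:bank} and Lemma 1(a) give $P,\Sigma,\Pi,\hat z\in\mathscr A$.

\emph{Step 2: the reduced system.} In \eqref{eq:pair} we may replace $z$ by $\Pi z$. Differentiate this identity along the countable set of trajectories from Lemma 2. For almost all $t\le T$ we obtain
\begin{equation}\label{eq:adj}
\langle\dot q_b,\zeta\rangle+\langle q_b,\nu\rangle=\langle b(t),\omega\rangle\qquad\text{for all }(\zeta,\nu,\omega)\in\mathcal E_P(t).
\end{equation}
Let $(0,\nu,0)\in\mathcal E_P(t)$. From $(E-\Pi)\dot\Pi=\dot\Pi\Pi$ we get $\nu\in R(P)$. By \eqref{eq:adj}, $\nu$ is orthogonal to the basis $\{q_j\}$ of $R(P)$. Thus \eqref{eq:reg}, and with it \eqref{eq:core}, holds almost everywhere.

In \eqref{eq:adj} take first $\zeta=0$, $\Lambda\omega=0$, and then $\omega=\bar H\zeta$. This gives, almost everywhere on $[0,T]$,
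\begin{equation}\label{eq:dual}
(E-\Lambda)b(t)=\bar B'J_t^*b,\qquad \Pi\dot q_b=-\bar A'q_b+\bar H'b(t)\qquad(b\in\mathcal H_T\ominus\mathcal N_T).
\end{equation}
We also have, almost everywhere on $[0,T]$,
\begin{equation}\label{eq:primal}
\Lambda w(t)=\bar HJ_t^+w\qquad(w\in\mathcal M_T).
\end{equation}
For a trajectory this follows from \eqref{eq:core}, because $J_t^+w=\Pi z(t)$. It extends to $\mathcal M_T$: if $w_n\to w$ in $\mathcal H$, then $J_t^+w_n\to J_t^+w$ for each $t$, and a subsequence of $w_n$ converges almost everywhere.

The vector $s_j^T$ satisfies both \eqref{eq:dual} and \eqref{eq:primal}, and $J_t^+s_j^T=\Sigma q_j$. Adding the two components of $s_j(t)$, we find that almost everywhere on $I_j$
\begin{equation}\label{eq:ext}
s_j=K'q_j,\qquad\Pi\dot q_j=-(\bar A-K\bar H)'q_j .
\end{equation}
Together with Proposition~\ref{p:abs}(b) this proves (iii).

\emph{Step 3: the filter and Riccati equations.} Differentiate $\langle q_j,\hat z\rangle=\xi_j$ and use \eqref{eq:ext}:
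$$\langle q_j,\dot{\hat z}\rangle=\langle q_j,(\bar A-K\bar H)\hat z+Kh\rangle .$$
This is the $\Pi$-component of \eqref{eq:filter}. Differentiating $\hat z=\Pi\hat z$ gives $(E-\Pi)\dot{\hat z}=\dot\Pi\hat z$, which by \eqref{eq:tan} is the other component.

Apply \eqref{eq:filter} to $h=s_j^T$, for which $\hat z=\Sigma q_j$ on $I_j\cap[0,T]$. By \eqref{eq:ext},
$$\dot\Sigma q_j=\bigl[(\bar A-K\bar H)\Sigma+\Sigma(\bar A-K\bar H)'+KK'\bigr]q_j .$$
Since $\bar B\bar H=0$, the bracket is the right-hand side of \eqref{eq:ric}. So the difference $M$ of the two sides of \eqref{eq:ric} is symmetric and satisfies $M\Pi=0$. Also $(E-\Pi)M(E-\Pi)=0$, by $\Sigma=\Pi\Sigma\Pi$ and \eqref{eq:tan}. Hence $M=0$.

The initial value of $P$ follows from \eqref{eq:value}. By \eqref{eq:Jz}, $\langle Pz,z\rangle$ is a continuous function minus a non-decreasing one, so it has no upward jumps. Thus $P$ is admissible.

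\emph{Step 4: the residual.} The functions $\varphi(t):=\|\mathsf Y_th\|^2$ and $\psi(t):=\|\mathsf N_th\|^2$ are non-decreasing, and
$$\varphi+\psi=\|\mathsf T_th\|^2-\langle\Gamma^{-1}\xi,\xi\rangle\in\mathscr A .$$
By Lemma 1(c) the sum is SBV. Therefore
\begin{equation}\label{eq:sbv}
\|\mathsf Y_th\|^2,\ \|\mathsf N_th\|^2\text{ and }\|\mathsf S_th\|^2\text{ are SBV for every }h\in\mathcal H .
\end{equation}
We have $\dot\xi_j=\langle s_j(t),h(t)\rangle$ and $\dot\Gamma_{ij}=\langle s_i(t),s_j(t)\rangle$. By \eqref{eq:bank} and \eqref{eq:ext}, $\sum_j(\Gamma^{-1}\xi)_js_j(t)=K'P\hat z$. Differentiation now gives
\begin{equation}\label{eq:sum}
\dot\varphi+\dot\psi=|\iota|^2,\qquad\iota:=h(t)-K'P\hat z=h(t)-\bar B'J_t^*h-\bar HJ_t^+h .
\end{equation}

To separate the two terms, fix $t<T$ and put $e_1=(\mathsf Y_T-\mathsf Y_t)h$, $e_2=(\mathsf N_T-\mathsf N_t)h$. Apply \eqref{eq:primal} to $w=(\mathsf T_T-\mathsf Y_T)h$ and \eqref{eq:dual} to $b=(\mathsf T_T-\mathsf N_T)h$. The vectors $\mathsf Y_th$ and $\mathsf N_th$ vanish after $t$ and are orthogonal to $\mathcal S_\tau$ for $\tau>t$. So for almost all $\tau\in(t,T)$
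$$\Lambda\iota=\Lambda e_1(\tau)-\bar HJ_\tau^+e_1,\qquad(E-\Lambda)\iota=(E-\Lambda)e_2(\tau)-\bar B'J_\tau^*e_2 .$$
Let $\chi_n$ be the indicator of the set where $\|\bar H\Sigma\bar H'\|\le n^2$ and $\|\bar B'P\bar B\|\le n^2$. On this set the operators $\bar HJ_\tau^+$ and $\bar B'J_\tau^*$ have norm at most $n$. Since $\|e_1\|^2=\varphi(T)-\varphi(t)$,
$$\int_t^T\chi_n|\Lambda\iota|^2d\tau\le\bigl(1+n\sqrt{T-t}\bigr)^2\bigl(\varphi(T)-\varphi(t)\bigr).$$
Divide by $T-t$, let $T\downarrow t$, and then let $n\to\infty$. We get $\dot\varphi\ge|\Lambda\iota|^2$ almost everywhere. In the same way $\dot\psi\ge|(E-\Lambda)\iota|^2$. By \eqref{eq:sum} both inequalities are equalities. As $\Lambda\iota=\Lambda h-\bar H\hat z$, this and Proposition~\ref{p:abs}(c) prove (iv).

\emph{Step 5: maximality.} Let $\tilde P$ be an admissible solution. In this step $\Sigma,\Pi,\Lambda,\bar A,\bar B,\bar H$ refer to $\tilde P$. For a trajectory $(z,w)$ put $q=\tilde Pz$, so that $\Pi z=\Sigma q$. By \eqref{eq:core} and \eqref{eq:ric}, almost everywhere
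\begin{align*}
\tfrac d{dt}\langle\tilde Pz,z\rangle&=2\langle\tfrac d{dt}(\Pi z),q\rangle-\langle\dot\Sigma q,q\rangle
=2\langle w,\bar B'q\rangle-|\bar B'q|^2+|\Lambda w|^2\\
&=|w|^2-|(E-\Lambda)w-\bar B'q|^2\le|w|^2 .
\end{align*}
By Lemma 1(b) the function $\langle\tilde Pz,z\rangle-\|\mathsf T_tw\|^2$ is non-increasing, and it is non-positive at $0$. By \eqref{eq:value}, $\tilde P\le P$ on $D$. Both matrices vanish on $D^\perp$, so (i) follows.

\emph{Step 6: uniqueness.} First we check that $\hat z$ is $P$-continuous. We have $\langle P\hat z,\hat z\rangle\le\|\mathsf T_th\|^2$. If $\langle Pz,z\rangle$ is continuous at a point, then so is $\|\mathsf N_tw\|^2$, by \eqref{eq:Jz}. The projectors are nested, so $\mathsf N_tw$ is continuous in norm there. Hence so is $\langle Pz,\hat z\rangle=\langle(\mathsf T_t-\mathsf N_t)w,h\rangle$.

Let $e$ be the difference of two $P$-continuous solutions. On $I_j$ put
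$$\varphi_j(\tau):=\langle q_j(\tau),e(\tau)\rangle=\langle s_j^\tau,J_\tau e(\tau)\rangle .$$
Then $\varphi_j\in\mathscr A$, and $\dot\varphi_j=0$ almost everywhere by \eqref{eq:filter} and \eqref{eq:ext}. We claim that $\varphi_j$ is continuous.

Fix $t\in I_j$. Choose $T\in I_j$ with $T>t$ if this is possible, and put $T=t$ otherwise. The projector $\mathsf S_t$ and the jumps of $\mathsf N$ at $t$ have finite rank. A finite-rank operator has the same image on $\mathcal M_T$ as on a dense subspace of it. So there is $(z,w)\in\mathscr B_T$ such that these operators simultaneously take the same values on $w$ as on $s_j^T$.

Now $\mathsf N_\tau s_j^T=0$ for all $\tau\le T$. Hence $\tau\mapsto\mathsf S_\tau w=(\mathsf T_\tau-\mathsf N_\tau)w$, considered on $[0,T]$, is continuous in norm at $t$, with value $s_j^t$. In particular $\langle Pz,z\rangle$ is continuous at $t$, and therefore so is $\langle Pz,e\rangle$. Since $\|J_\tau e(\tau)\|$ is locally bounded, the claim follows from
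$$\varphi_j(\tau)=\langle s_j^\tau-\mathsf S_\tau w,J_\tau e(\tau)\rangle+\langle Pz,e\rangle(\tau).$$

By Lemma 1(b), applied to $\pm\varphi_j$, the function $\varphi_j$ is constant. If $0\in I_j$, then $\varphi_j(0)=0$. Otherwise $\|s_j^\tau\|\to0$ as $\tau\downarrow\inf I_j$, and again $\varphi_j=0$. The $q_j$ span $R(P)$ at every instant, so $e\equiv0$. The theorem is proved.

\textbf{Proof of Lemma 1.} (a) Sums and products of SBV functions are SBV, and so are Lipschitz functions of them. Since $M^+=(M'M)^+M'$, it suffices to pseudoinvert a symmetric $M$. Split the interval into countably many Borel sets, on each of which a fixed group $V$ of columns of $M$ is a basis of $R(M)$ and $|\det V'MV|\ge1/n$. On such a set $M^+=V(V'MV)^{-1}V'$, and the reciprocal of the determinant agrees with a Lipschitz function of the determinant. Hence $M^+\in\mathscr A$.

(b) An SBV function maps null sets to null sets. Indeed, once the atoms of $\mu$ are removed, a null set lies in an open set of arbitrarily small $\mu$-measure, and the image of each component $I$ has diameter at most $\mu(I)$. Functions in $\mathscr A$ inherit this property.

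Suppose that $a<b$ and $\varphi(a)<\varphi(b)$. Subtracting $\varepsilon t$, we may assume that $\dot\varphi<0$ almost everywhere. Then almost every $t$ is a limit from the right of points $\tau$ with $\varphi(\tau)<\varphi(t)$. For $c\in(\varphi(a),\varphi(b))$ let $t_c=\sup\{t\in[a,b]:\varphi(t)\le c\}$. As there are no upward jumps, $t_c<b$ and $\varphi(t_c)=c$, while $\varphi>c$ on $(t_c,b]$. So the points $t_c$ form a null set whose image is an interval, a contradiction.

(c) Subtract from the function its jump part and the integral of its derivative. The remainder is continuous, belongs to $\mathscr A$, and has zero derivative almost everywhere. By (b) it is constant.

\textbf{Proof of Lemma 2.} Let $D_+(t)\subset D(t)$ consist of the values at $t$ of trajectories defined beyond $t$. Linear independence of continuous vector functions persists under a small change of $t$. Therefore $\dim D_+$ is lower semicontinuous, and $\dim D_+(\tau)\ge\dim D(t)$ for all $\tau<t$ close to $t$. It follows that a point with $D_+(t)\ne D(t)$ is isolated from the left in its level set of $\dim D_+$. A subset of the line has at most countably many such points. So $D_+=D$ outside a countable set.

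For each rational $T$ choose countably many trajectories on $[0,T]$ whose $z$-components are uniformly dense among those of $\mathscr B_T$. For each finite tuple $Z=(z_1,\dots,z_k)$ of them, $k\ge0$, let $\Xi$ be the Borel set of $t<T$ at which $Z(t)$ is a basis of $D(t)$. These countably many sets cover all $t$ with $D_+(t)=D(t)$. On $\Xi$ we have $\Pi_D=ZZ^+$, so $\Pi_D\in\mathscr A$. Differentiating $z=\Pi_Dz$ shows that $(z,\dot z,w)\in\mathcal E$ almost everywhere for every trajectory.

Fix $Z$ and $\Xi$, and let $x_i,f_i$ be the functions which accompany $z_i$ in \eqref{eq:state}. For almost all $t\in\Xi$, the space $\mathcal E(t)$ is spanned by the triples $(z_i,\dot z_i,w_i)$ and by its elements with zero first component. The latter are the triples $(0,\nu,(f,Hx))$ with $(x,\nu,f)$ in
$$\mathcal V(t):=\{(x,\nu,f):\ Fx=0,\ \nu\in D,\ G\nu=Cx+Bf\}.$$
Let $(x^\circ,\nu^\circ,f^\circ)$ be a column of the projector onto $\mathcal V(t)$. It is a bounded measurable function of $t$. Put $a=Z^+\nu^\circ$, so that $Za=\nu^\circ$ on $\Xi$. Let $\chi$ be the indicator of $\{t\in\Xi:|a|+|Hx^\circ|\le n\}$, and let $c(t)=\int_0^t\chi a\,d\tau$. Define
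$$z=Zc,\qquad x=\sum_ic_ix_i+\chi x^\circ,\qquad f=\sum_ic_if_i+\chi f^\circ,\qquad f_0=0 .$$
Then $z\in H^1$, $z(0)=0$, $Fx=z$ and $\dot z=\dot Zc+\chi\nu^\circ$. So we have obtained a trajectory on $[0,T]$, and
$$(z,\dot z,w)=\sum_ic_i(z_i,\dot z_i,w_i)+\chi\,(0,\nu^\circ,(f^\circ,Hx^\circ)).$$
Adding these trajectories to the chosen ones, for all $Z$, all columns and all $n$, gives the required countable set.
\end{pf}

\begin{rem}\label{r:comp}
Both $D$ and $P$ can be obtained off-line from classical Riccati equations, by a regularization in the spirit of~\cite{Z3,Lip}. Treat $u=(\nu,x,f,v)$ as a free control in $\dot z=\nu=:Lu$. Let $\Theta(t)$ be the projector whose null-space is $\{(z,u):z=Fx,\ G\nu=Cx+Bf,\ v=Hx\}$. Let $W_{ik}$ be the blocks, with respect to $(z,u)$, of the matrix of the form
$$|f|^2+|v|^2+\varepsilon(|\nu|^2+|x|^2)+\delta^{-1}|\Theta(z,u)|^2 .$$
Take this form as the running cost, and $|f_0|^2+\delta^{-1}|G_0z(0)-B_0f_0|^2$ as the initial cost. This is a regular linear-quadratic problem with bounded coefficients. The least cost of reaching $\zeta$ at the instant $t$ is $\langle P_{\varepsilon\delta}(t)\zeta,\zeta\rangle$, where
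$$\dot P_{\varepsilon\delta}=W_{11}-(W_{12}-P_{\varepsilon\delta}L)W_{22}^{-1}(W_{12}-P_{\varepsilon\delta}L)',\qquad P_{\varepsilon\delta}(0)=G_0'(\delta E+B_0B_0')^{-1}G_0 .$$
The cost increases as $\delta\downarrow0$. If it stays bounded, a weak limit point of the minimizers is a trajectory, whose cost does not exceed the limit. So the limit is the minimum over trajectories, and it is finite exactly on $D(t)$. By \eqref{eq:value}, $\langle P\zeta,\zeta\rangle=\lim_{\varepsilon\downarrow0}\lim_{\delta\downarrow0}\langle P_{\varepsilon\delta}\zeta,\zeta\rangle$ for $\zeta\in D(t)$.
\end{rem}

\textbf{3.1. Constant leading matrix.}
The model of~\cite{Z3,Z4} is $\frac d{dt}(F_*x)=C(t)x+f$, $F_*x(0)=f_0$, with a constant rectangular $F_*$. Factor $F_*=GF$ with $F$ surjective and $G=G_0$ injective. If $C$ and $H$ are locally square-integrable, then every constant $z\equiv\zeta$ belongs to a trajectory: take $x=F^+\zeta$, $f=-Cx$, $f_0=G\zeta$. In this situation the side conditions of Definition~\ref{d:2} become explicit.

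\begin{cor}\label{c:const}
Suppose that on every $[0,T]$ each constant function is the $z$-component of a trajectory. Then $D\equiv\mathbb R^m$, and $P$ is left-continuous and SBV, with
$$P(t+)=P(t+)\Sigma(t)P(t+)\le P(t).$$
It is the greatest non-negative left-continuous SBV solution of \eqref{eq:reg}, \eqref{eq:ric} with the given initial value and with $P(t+)\le P(t)$. The function $r=P\hat z$ satisfies
\begin{equation}\label{eq:r}
r(t)=\int_0^t\bigl[(\dot\Pi-\bar A'-P\bar B\bar B')r+PKh\bigr]d\tau+\sum_{0\le\tau<t}\bigl(P(\tau+)-P(\tau)\bigr)\Sigma(\tau)r(\tau),
\end{equation}
where the integral and the sum converge absolutely. It is the only such solution with $r\in R(P)$ and $\langle\Sigma r,r\rangle$ locally bounded.
\end{cor}

\begin{pf}
Fix $T$ and choose trajectories $(\zeta,w_\zeta)\in\mathscr B_T$ depending linearly on $\zeta$. By \eqref{eq:Jz}, $J_t\zeta=(\mathsf T_t-\mathsf N_t)w_\zeta$. So $P$ and $r=J_t^*h$ are SBV, by \eqref{eq:sbv} and polarization.

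Let $(z,w)\in\mathscr B_t$ and $z(t)=0$. The vector $\mathsf T_\tau(w-w_{z(\tau)})$ lies in $\mathcal N_\tau$ and tends to $w$ as $\tau\uparrow t$. Thus $\mathsf N_{t-}=\mathsf N_t$, which gives left-continuity. With $\Delta=\mathsf N_{t+}-\mathsf N_t\le\mathsf S_t$ we have $J_{t+}=(E-\Delta)J_t$. Hence $P(t+)=J_t^*(E-\Delta)J_t$ and $r(t+)=P(t+)\hat z(t)$. The formula for $P(t+)$ follows from $J_t\Sigma J_t^*=\mathsf S_t$. Every solution of the Riccati equation of the stated kind is admissible, so $P$ is the greatest one.

By \eqref{eq:tan} and \eqref{eq:ric}, a function $\zeta\in\mathscr A$ with values in $R(P)$ solves \eqref{eq:filter} if and only if the derivative of $r=P\zeta$ is the integrand in \eqref{eq:r}. This proves \eqref{eq:r}.

Conversely, let $r$ be a solution in the stated class and put $\zeta=\Sigma r$. For a trajectory $z$, the function $\langle Pz,\zeta\rangle=\langle z,r\rangle$ is left-continuous, and its right jump is $\langle(P(t+)-P(t))z,\zeta\rangle$. If $\langle Pz,z\rangle$ is right-continuous at $t$, then $(P(t)-P(t+))z(t)=0$, because this matrix is non-negative. So $\zeta$ is $P$-continuous, and $\zeta=\hat z$ by Theorem~\ref{t:main}(ii).
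\end{pf}

By \eqref{eq:X}, for $\ell\perp U(t)$ the error of $\langle\ell,\hat z(t)\rangle$ never exceeds $\langle\Sigma(t)\ell,\ell\rangle^{1/2}$. The case $y=0$ shows that no estimator, linear or not, can guarantee less. For a linear estimator the square of the guaranteed error equals the mean-square criterion of~\cite[(12)]{Z3}. Hence \eqref{eq:r} is the exact form of the filter approximated there.

\textbf{3.2. Example.}
Let $\mathcal C\subset[0,1]$ be a Cantor set of positive measure containing $0$ and $1$. Let $(\alpha_k,\gamma_k)$ be its gaps and $\mu_k$ their midpoints. Choose $b\in C^\infty$ which is positive on $\bigcup_k(\mu_k,\gamma_k)$ and zero elsewhere. Put $e_1=(\cos t,\sin t)'$ and $e_2=(-\sin t,\cos t)'$. On $[0,1]$ consider
$$\dot z=b(t)e_1(t)u+f,\qquad z(0)=f_0,\qquad y=z+g,$$
where $z\in\mathbb R^2$ and no bound on the scalar input $u$ is known. With $x=(z,u)$ this is a DAE with smooth coefficients, and Corollary~\ref{c:const} applies. Here $w=(f_0,(f,z))$.

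Let us find $U(t)$. Since $\frac d{dt}\langle e_2,z\rangle=\langle e_2,f\rangle-\langle e_1,z\rangle$, the number $\langle e_2,z(t)\rangle$ is bounded by a multiple of $\|w\|$. So $U(t)\subset\mathbb Re_1$. If $t\in(\alpha_k,\mu_k]$, then $\dot z=f$ on $(\alpha_k,t)$, so all of $z(t)$ is bounded in this way and $U(t)=0$.

If $t\in(\mu_k,\gamma_k)$, let $\chi$ rise linearly from $0$ to $1$ on $[t-\delta,t]$ and vanish earlier. The trajectory $z=\chi e_1$, $u=\dot\chi/b$, $f=\chi e_2$ has $\|w\|^2\le2\delta$, so $P(t)e_1=0$. By left-continuity, $Pe_1=0$ on $\mathcal C\setminus\{0\}$ as well.

On the intervals $(\alpha_k,\mu_k)$, Theorem~\ref{t:main} gives the classical equations $\dot\Sigma=E-\Sigma^2$ and $\dot{\hat z}=\Sigma(y-\hat z)$. On $\mathcal C\cup\bigcup_k(\mu_k,\gamma_k)$ we have, almost everywhere,
$$\Pi=e_2e_2',\qquad\bar A=-e_1e_2',\qquad\bar B=(e_2e_2',\,-e_2e_1'),\qquad\bar H=\begin{pmatrix}0\\e_2e_2'\end{pmatrix}.$$
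Writing $\Sigma=\sigma e_2e_2'$ and $\hat z=\hat ae_2$ there, we obtain
\begin{equation}\label{eq:ex}
\dot\sigma=2-\sigma^2,\qquad\dot{\hat a}=-\langle e_1,y\rangle+\sigma(\langle e_2,y\rangle-\hat a).
\end{equation}
All derivatives of $b$ vanish on $\mathcal C$. At these points the derivatives of the coefficients cannot distinguish the model from the ODE with $b\equiv0$, whose index of non-causality is zero. Yet the index is $1$ and the estimator obeys \eqref{eq:ex}. The measure of $\mathcal C$ can be arbitrarily close to $1$.

The example also shows that \emph{no ordinary linear filter of finite order is exact}. Suppose that $\hat z(t)=L_*(t)p(t)$ for all $t$ and $y$, where $\dot p=A_*p+B_*y$, $p(0)=0$, $A_*\in L_1$ and $B_*\in L_2$. Let $\Psi$ be a fundamental matrix of $A_*$. Then every functional $\langle\ell,\hat z(t)\rangle$ has the form $\int_0^t\langle v,y\rangle d\tau$, with $v$ in the finite-dimensional space spanned by the rows of $\Psi^{-1}B_*$.

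For each $k$ we have $\operatorname{rank}P(\mu_k)=2$ and $\operatorname{rank}P(\alpha_k)=1$. So some $I_j$ contains $\mu_k$ but not $\alpha_k$. The non-zero vector $s_j^{\mu_k}$ is supported in $I_j\cap(\alpha_k,\mu_k)$, where $s_j=(q_j,\Sigma q_j)$ and $\Sigma$ is invertible. Hence the function $v$ which represents $\xi_j(\mu_k)=\langle q_j(\mu_k),\hat z(\mu_k)\rangle$ vanishes on $[0,\alpha_k]$ but not on $(\alpha_k,\mu_k)$. These infinitely many functions are linearly independent, a contradiction.

\textbf{3.3. Minimax estimator and the Kalman--Bucy filter.}
Let $G,F,B,G_0,B_0$ be identity matrices and let $C,H$ be bounded. Then $\Pi=E$, $\bar A=C$ and $K=(E,\Sigma H')$, so \eqref{eq:ric}--\eqref{eq:filter} are the equations of~\cite{BR}. Theorem~\ref{t:main} also covers degenerate noise. Let
$$d\theta=A_1\theta\,dt+B_1dW,\qquad d\eta=A_2\theta\,dt+B_2dW,\qquad\theta(0)=B_0W_0,\quad\eta(0)=0,$$
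where $W$ is a standard Wiener process and $W_0$ is an independent standard Gaussian vector. The coefficients are measurable and locally bounded. Nothing is assumed about the rank of $B_2$.

\begin{cor}\label{c:kb}
The covariance $\Sigma(t)$ of $\theta(t)-\mathbb E[\theta(t)\mid\eta(\tau),\tau\le t]$ is SBV. Put
$$\Pi=\Sigma\Sigma^+,\qquad A_3=\begin{pmatrix}A_2\\(E-\Pi)A_1-\dot\Pi\end{pmatrix},\qquad B_3=\begin{pmatrix}B_2\\(E-\Pi)B_1\end{pmatrix}.$$
Then almost everywhere
$$\dot\Sigma=A_1\Sigma+\Sigma A_1'+B_1B_1'-(\Sigma A_3'+B_1B_3')(B_3B_3')^+(A_3\Sigma+B_3B_1').$$
\end{cor}

\begin{pf}
Consider the DAE $\dot z=A_1z+B_1f$, $0=A_2z+B_2f$, $z(0)=B_0f_0$, without output, so that $w=(f_0,f)$. For any $w\in\mathcal H$ let $z_w$ solve the differential equation with this initial condition. The map $\mathbb W(k)=\langle k_0,W_0\rangle+\int\langle k(\tau),dW\rangle$, where $k_0$ is the first component of $k$, is an isometry of $\mathcal H$ onto a Gaussian space.

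We have $\langle\ell,\theta(t)\rangle=\mathbb W(k)$, where $k\in\mathcal H_t$ represents the functional $w\mapsto\langle\ell,z_w(t)\rangle$. Likewise the components of $\eta(\tau)$, $\tau\le t$, correspond to the functionals $\int_0^\tau(A_2z_w+B_2f)$. Their common null-space in $\mathcal H_t$ is $\mathcal M_t$, so their closed span is $\mathcal Y_t$.

Now $k\perp\mathcal N_t$ and $J_t^*k=\Pi_D\ell$. As $\ell$ is arbitrary, $R(P)=D$. The filtering error in the direction $\ell$ is $\mathbb W(\mathsf S_tk)$, and its variance is $\langle P^+\ell,\ell\rangle$. So the covariance is the matrix $\Sigma$ of \eqref{eq:defs}.

Let $\Psi$ be a fundamental matrix of $A_1$. Then $\langle\ell,\Psi(t)^{-1}z_w(t)\rangle=\langle\mathsf T_tk_\ell,w\rangle$ with $k_\ell$ independent of $t$. Hence $\langle\Psi^{-1}\Sigma(\Psi^{-1})'\ell,\ell\rangle=\|\mathsf S_tk_\ell\|^2$, and $\Sigma$ is SBV by \eqref{eq:sbv}.

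Finally, $\Pi=\Pi_D$ gives
$$\mathcal E_P=\mathcal E=\{(\zeta,A_1\zeta+B_1\omega,\omega):\zeta\in D,\ A_3\zeta+B_3\omega=0\}.$$
Thus $\Lambda=B_3^+B_3$, $\bar H=-B_3^+A_3\Pi$, $\bar B=B_1(E-\Lambda)$ and $\bar A=A_1\Pi+B_1\bar H$. Equation \eqref{eq:ric} becomes $\dot\Sigma=A_1\Sigma+\Sigma A_1'+B_1B_1'-M'M$ with $M=\Lambda B_1'-\bar H\Sigma=B_3^+(B_3B_1'+A_3\Sigma)$. This is the stated equation.
\end{pf}

\section{Conclusion}
Every linear DAE with measurable coefficients has an exact minimax estimator whose order is at most the dimension of the differentiated variable. The estimator is a bank of integrators with a countable schedule. Equivalently, it is the Kalman--Bucy filter of the reduced system \eqref{eq:core}. The discrete-time theory of~\cite{Z1} thus has a continuous-time counterpart which is equally free of structural assumptions.

Two limitations should be noted. First, the gains depend on the consistent subspace and on a greatest solution, which we compute by a limit and not by a finite algebraic procedure. The example shows that the derivatives of the coefficients at a given instant do not determine them. Second, for noise-free measurements we describe the error covariance only, since the estimator then has to differentiate the data.

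\end{document}
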